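# Effective Number of Arms of Gaussian Convolution Processes in Mixed-Input Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convolution processes let the arms of a mixed-input problem share latent sources while keeping different length scales. We ask how many independent arms such a surrogate is worth. We consider isotropic Gaussian smoothing kernels on a compact domain with nonempty interior, in fixed dimension. Two costs are studied: the maximum information gain of $T$ noisy evaluations, and the worst-case number of noiseless evaluations needed for optimization over the unit ball of the model's Hilbert space. As $T\to\infty$, both equal their one-arm values times the same effective number of arms. For a fixed model, this number is the rank of an explicit matrix. It equals $m$ for $m$ arms with distinct length scales, even if one source drives them all. For one source, with length scales and amplitudes in fixed ranges, we give a formula that is uniform over all sets of arms: $\log\log T$ divided by a truncated Green energy of the squared length scales. With a fixed number $Q$ of sources and bounded parameters, the effective number is at most a sharp constant times $Q\log\log T$, however many arms there are.**

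***Index Terms*—Bayesian optimization, convolution process, information gain, multioutput Gaussian process, potential theory.**

## I. Introduction

Many black-box problems have both a categorical and a continuous input. In structural damage diagnosis, these are the location and the severity of a fault. Nguyen *et al.* [2] treat each of the $m$ categories as an arm with its own Gaussian process (GP). Huang *et al.* [1] let the arms share information through a multioutput GP built from convolution processes [3], [4]. They choose this construction because, unlike a separable covariance, it gives each arm its own length scale. Their regret bound nevertheless has the same factor $\sqrt m$ as the bound for independent arms.

The usual measure of the size of a GP model is its maximum information gain $\gamma_T$. For one squared exponential output in $d$ dimensions, $\gamma_T=O((\log T)^{d+1})$ [5]. A further division by $(\log\log T)^d$ appears in the metric entropy results of Kühn [6] and in the information gain bound of Iwazaki [7]. For separable kernels, Krause and Ong [8] replace the number of arms by the rank of the covariance matrix between arms. For convolution processes, the closest result known to us is that of Li *et al.* [9], who use the sum of the single-output gains. That bound grows linearly in $m$ and does not reflect the shared sources.

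This leaves a basic question: *how many independent arms is a convolution process worth?* The number of sources is a tempting answer. Indeed, when there is one source, any single arm determines all the others exactly. We show that this answer is wrong for unequal length scales, and that the answer $m$ is also wrong when there are many arms.

Our contributions, for isotropic Gaussian smoothing kernels and $T\to\infty$, are as follows.

1) For every fixed model, we find the leading terms of the information gain and of the noiseless optimization cost, including their constants. Each distinct length scale of a source counts as a new source.
2) For one source and parameters in fixed ranges, we obtain a formula that holds uniformly in the number and placement of the arms. Length scales merge at resolution about $1/\log T$.
3) For $Q$ sources and bounded parameters, we show that the effective number saturates at order $Q\log\log T$, and we find the sharp constant.

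We claim no novelty for the one-arm case. The use of Green energy and Blaschke products to measure classes of analytic functions is classical [10], [11]. Our main step is to show that evaluating an arm on a spatial domain amounts to observing certain analytic functions in a $1/\log T$ neighborhood of its squared length scale.

Section II reviews the model and the two costs. Section III states the results and outlines the analysis. Section IV gives examples, Section V applies the results to mixed-input optimization, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Review of Convolution Processes and Information Gain

Let $W_1,\dots,W_Q$ be independent white noises on $\mathbb R^d$. For a *width* $\lambda>0$, which is the squared length scale, put
$$k_\lambda(x)=(2\pi)^{-d/4}\lambda^{-d/2}e^{-|x|^2/(2\lambda)},\qquad u_i(\lambda,\cdot)=k_\lambda\star W_i .$$
The fields $u_i$ are independent, and each has covariance
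$$\operatorname{cov}\big(u(\lambda,x),u(\lambda',x')\big)=(\lambda+\lambda')^{-d/2}\exp\Big(-\frac{|x-x'|^2}{2(\lambda+\lambda')}\Big).\tag{1}$$
The model with $m$ arms is
$$f(a,x)=\sum_{i=1}^Q c_{ia}\,u_i(\lambda_{ia},x),\qquad a\in\{1,\dots,m\},\ x\in\mathcal X .\tag{2}$$
We write $z=(a,x)$. Centered Gaussian variables are regarded as vectors with norm $\|Y\|=(\mathbb EY^2)^{1/2}$.

The first cost is the maximum information gain at noise variance $\sigma^2$,
$$\gamma_T=\max_{z_1,\dots,z_T}\tfrac12\log\det(\mathbf I+\sigma^{-2}\Sigma),\qquad \Sigma_{jk}=\mathbb E[f(z_j)f(z_k)],$$
where inputs may be repeated.

The second cost concerns a deterministic simulator. The functions $F(z)=\mathbb E[e\,f(z)]$ with $\|e\|\le1$ form the unit ball of the reproducing kernel Hilbert space of the model. Let $n_T$ be the least $n$ for which some deterministic adaptive algorithm, using $n$ exact evaluations, returns $\hat z$ with $\max F-F(\hat z)\le T^{-1/2}$ for every such $F$.

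*Assumption 1:* The set $\mathcal X\subset\mathbb R^d$ is compact with nonempty interior. All widths lie in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+$, and $|c_{ia}|\le\Lambda$ with $\Lambda\ge1$. The quantities $d,\mathcal X,Q,\sigma>0,\lambda_\pm,\Lambda$ do not depend on $T$.

Throughout, $T\to\infty$ and
$$L=\log T,\qquad h=\log\log T .$$
The letter $C$ denotes positive constants that may change from line to line. Constants and $o(1)$ terms depend only on the fixed quantities in Assumption 1, except in the setting of Theorem 1, where they may depend on the model.

## III. Effective Number of Arms

We say that a model has $\rho$ *effective arms* if
$$\gamma_T=(1+o(1))\,\rho\,\frac{L^{d+1}}{2(d+1)!\,h^d},\qquad n_T=(1+o(1))\,\rho\,\frac{L^d}{d!\,h^d}.\tag{3}$$
The number $\rho$ may depend on $T$.

### A. Fixed Models

Form a matrix $M$ with one row for each arm and one column for each distinct pair $(i,\lambda)$ occurring in (2):
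$$M_{a,(i,\lambda)}=c_{ia}\,\mathbf 1\{\lambda_{ia}=\lambda\}.$$

*Theorem 1:* Under Assumption 1, a fixed nonzero model (2) has $\rho=\operatorname{rank}M$ effective arms.

In particular, $m$ independent nonzero arms have $\rho=m$, which explains the normalization in (3).

### B. Arbitrarily Many Arms

We now let the arms vary with $T$. The Green function of the right half-plane, and its truncation, are
$$G(\lambda,\lambda')=\log\frac{\lambda+\lambda'}{|\lambda-\lambda'|},\qquad G_T=\min(G,h).$$
For a compact set $E$ of widths, define the truncated energy
$$I_T(E)=\min_w\iint G_T(\lambda,\lambda')\,w(d\lambda)\,w(d\lambda'),$$
where $w$ ranges over probability measures on $E$. For finite $E$ this is a quadratic program on the simplex. On $[\lambda_-,\lambda_+]$ we have $G\ge1/C$, so $1/C\le I_T(E)\le h$ for large $T$.

*Theorem 2:* Suppose that Assumption 1 holds, $Q=1$, and $|c_{1a}|\ge1/\Lambda$ for all $a$. Let $E$ be the set of widths of the arms. Then the model has
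$$\rho=\frac{\log\log T}{I_T(E)}\tag{4}$$
effective arms. The error terms in (3) are uniform in $m$, in the widths, and in the amplitudes.

Let $I_*$ be the untruncated minimal Green energy of $[\lambda_-,\lambda_+]$. Its value is classical, from Zolotarev's problem for two symmetric intervals [12]:
$$I_*=\pi\,\frac{\mathrm K(\kappa)}{\mathrm K(\sqrt{1-\kappa^2})},\qquad\kappa=\lambda_-/\lambda_+ ,$$
where $\mathrm K$ is the complete elliptic integral of the first kind with modulus $\kappa$.

*Corollary 1:* Under Assumption 1, uniformly in $m$ and in all parameters, $\gamma_T$ and $n_T$ are at most the right sides of (3) with
$$\rho=\frac{Q\log\log T}{I_*}.$$
Some sequence of models attains both bounds.

### C. Outline of the Analysis

Given $\rho$ with $1\le\rho\le Ch$, put $D=\rho\,(L/h)^d/d!$. Consider two properties.

**(A)** For each fixed $y>0$, there is a subspace $V$ of dimension at most $(y^d+o(1))D$ such that $\sup_z\operatorname{dist}(f(z),V)^2\le T^{-y+o(1)}$.

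**(B)** $2\gamma_T\ge(1-o(1))\,DL/(d+1)$.

*Lemma 1:* Property (A) implies the two upper bounds in (3). Properties (A) and (B) together imply (3).

*Lemma 2:* Property (A) holds in the settings of Theorems 1 and 2, with the stated values of $\rho$.

*Lemma 3:* Property (B) holds in the settings of Theorems 1 and 2, with the stated values of $\rho$.

The two theorems follow from these lemmas. Corollary 1 is proved in Appendix E.

## IV. Illustration Through Examples

Amplitudes in the one-source examples satisfy the hypothesis of Theorem 2.

1) *Separable model.* If all widths are equal, Theorem 1 gives $\rho=\operatorname{rank}(c_{ia})\le Q$. The rank factor of [8] is therefore asymptotically exact here.

2) *One source, fixed distinct widths.* Now $\rho=m$, however close the widths are. Yet each arm determines the others. In the notation of Lemma 4 below, if $e$ is orthogonal to one whole arm, then each analytic function $\mathbb E[e\,v_{\ell\nu}(\cdot)]$ vanishes to infinite order at that width, and hence everywhere. This exact dependence is too unstable to reduce either cost at leading order.

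3) *One source, a cluster of widths.* Fix $m$, and let all pairwise gaps be $L^{-\beta+o(1)}$ with $0\le\beta\le1$. Then $G_T/h$ tends to $\beta$ off the diagonal and equals $1$ on it. Uniform weights are asymptotically optimal, and
$$\rho\to\frac{m}{1+(m-1)\beta}.$$
This interpolates between $m$ separate arms and a single arm.

4) *One source, $m$ equally spaced widths in $[\lambda_-,\lambda_+]$.* The diagonal terms give $I_T\ge h/m$, and uniform weights give $I_T\le h/m+C$. Hence $\rho$ has order $\min\{m,\log\log T\}$, and $\rho\sim m$ when $m=o(\log\log T)$.

## V. Application to Mixed-Input Optimization

The surrogate in [1, Fig. 3], taken from [4], gives each arm its own source and also feeds every source into one target arm. Suppose that every arm has a nonzero amplitude on its own source. The corresponding $m$ columns of $M$ then form a nonsingular triangular matrix. Theorem 1 gives $\rho=m$ for all fixed values of the other parameters. Thus this surrogate has the same leading costs as $m$ independent GPs. For the diagnosis problem of [1], with $d=1$ and $25$ segments, $\gamma_T\sim25L^2/(4h)$.

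A model with few sources behaves differently. Consider Thompson sampling on a finite candidate set $\mathcal A$, with a correct Gaussian prior whose variances are at most one and with Gaussian noise. Russo and Van Roy [13, Prop. 5] bound its Bayesian regret by $O\big(1+\sqrt{T\gamma_T\log(T|\mathcal A|)}\big)$, with a constant depending only on $\sigma$. For a prior (2) satisfying Assumption 1, Corollary 1 turns this into
$$O\left(\sqrt{\frac{Q\,T\,(\log T)^{d+1}\,\log(T|\mathcal A|)}{(\log\log T)^{d-1}}}\right).$$
The number of arms now enters only through $\log|\mathcal A|$, although every arm keeps its own length scales. This bound concerns joint draws from one model. It does not cover the algorithm of [1], which fits a separate model for each arm.

## VI. Conclusion

For a fixed convolution process with isotropic Gaussian kernels, the effective number of arms is a rank in which every distinct width of a source counts separately. With a fixed number of sources and bounded parameters, it never exceeds a constant times $\log\log T$. For one source, a Green energy describes the whole transition between these regimes.

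The results are asymptotic, and our error terms decay slowly. They do not rule out gains from sharing at small budgets, and we prove no lower bound on Bayesian regret. Anisotropic kernels, and an exact uniform formula for several sources, remain open.

## Appendix: Proofs

### A. Lemmas Used

The model is stationary in $x$, so we may assume that $\mathcal X$ contains a cube centered at $0$ and lies in a ball $\{|x|\le R\}$.

Let $H_{\ell\nu}$, $1\le\nu\le N_\ell$, be a basis of the real homogeneous harmonic polynomials of degree $\ell$, orthonormal for the uniform probability on the unit sphere. For $d=1$ these are just $1$ and $x$. We use the standard facts [14]
$$\sum_\nu H_{\ell\nu}(x)^2=N_\ell|x|^{2\ell},\qquad \sum_{\ell\le y}N_\ell\sim\frac{2y^{d-1}}{(d-1)!}.$$
Integrating the second relation gives, as $y\to\infty$,
$$\sum_\ell N_\ell(y-\ell)_+\sim\frac{2y^d}{d!},\qquad\sum_\ell N_\ell(y-\ell)_+^2\sim\frac{4y^{d+1}}{(d+1)!}.\tag{5}$$

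Write $s=\ell+d/2$, and let $(s)_j$ be the rising factorial. With independent Brownian motions $B_{\ell\nu}$, define
$$v_{\ell\nu}(\zeta)=\Gamma(s)^{-1/2}\int_0^\infty t^{(s-1)/2}e^{-\zeta t}\,dB_{\ell\nu}(t),\qquad\operatorname{Re}\zeta>0 .$$
These processes are analytic in mean square. They have covariance $(\lambda+\lambda')^{-s}$ at real points, and $\mathbb E|v_{\ell\nu}(\zeta)|^2=(2\operatorname{Re}\zeta)^{-s}$. Put
$$\xi_{\ell\nu j}(\lambda)=\frac{v_{\ell\nu}^{(j)}(\lambda)}{j!},\qquad\alpha_\ell^2=\frac1{2^\ell(d/2)_\ell},\qquad\beta_{\ell j}=\frac{\alpha_\ell}{2^j(s)_j}.$$

*Lemma 4:* A field with covariance (1) is given by
$$u(\lambda,x)=\sum_{\ell,\nu,j}\beta_{\ell j}\,\xi_{\ell\nu j}(\lambda)\,H_{\ell\nu}(x)|x|^{2j}.\tag{6}$$
For $k=\ell+2j$ and $\lambda\in[\lambda_-,\lambda_+]$,
$$\|\xi_{\ell\nu j}(\lambda)\|\le C^{k+1},\qquad C^{-k-1}\le\beta_{\ell j}\sqrt{k!}\le C^{k+1}.\tag{7}$$
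Consequently, for $p\ge1$, the terms of (6) of degree greater than $p$ have total norm at most $C^p/\sqrt{p!}$ on $\mathcal X$.

*Proof:* The bound on $\xi$ is Cauchy's estimate on the circle of radius $\lambda/2$ about $\lambda$. The bound on $\beta$ follows from
$$2^{-j}j!\le(s)_j\le2^{s+j}j!,\qquad 2^{-\ell}\ell!\le(d/2)_\ell\le C^\ell\ell!,\qquad \ell!\,j!^2\le k!\le4^k\ell!\,j!^2 .$$
Summing (7) gives the tail bound.

With $t=|\omega|^2/2$, the right side of (1) equals
$$(2\pi)^{-d/2}\int e^{\mathrm i\omega\cdot(x-x')}e^{-(\lambda+\lambda')t}\,d\omega .$$
Expand both plane waves by Gegenbauer's formula [14],
$$e^{\mathrm i\omega\cdot x}=\sum_{\ell,\nu}\mathrm i^\ell\alpha_\ell^2H_{\ell\nu}(x)H_{\ell\nu}(\omega)\sum_j\frac{(-t)^j|x|^{2j}}{2^j\,j!\,(s)_j}.$$
The series is dominated by $Ce^{C|\omega|}$, so we may integrate term by term. Distinct harmonics are orthogonal, and polar coordinates give
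$$(2\pi)^{-d/2}\int H_{\ell\nu}(\omega)^2\varphi(t)\,d\omega=\frac{\alpha_\ell^{-2}}{\Gamma(s)}\int_0^\infty t^{s-1}\varphi(t)\,dt .$$
Since $(-t)^je^{-\lambda t}=\partial_\lambda^je^{-\lambda t}$, the result is the covariance of (6). ∎

Both costs depend only on covariances. We therefore represent each $u_i$ by an independent copy of (6), with coefficients $\xi^i_{\ell\nu j}$.

Call $Y=(Y_1,\dots,Y_n)$ *accessible* if $n\le T^{o(1)}$ and there is a set $S$ of at most $T^{o(1)}$ inputs with the following property. Each $Y_j$ is within $T^{-1+o(1)}$ of a linear combination of $f(z)$, $z\in S$, whose coefficients have size at most $T^{o(1)}$.

*Lemma 5:* If $Y$ is accessible, then
$$2\gamma_T\ge(1-o(1))\,nL+\log\det\operatorname{Cov}(Y).\tag{8}$$
For any $T^{o(1)}$ arms, the coefficients of $H_{\ell\nu}(x)|x|^{2j}$ in $f(a,x)$ with $\ell+2j\le p:=4\lceil L/h\rceil$ form an accessible family.

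*Proof:* Let $A$ be the matrix of coefficients, so that $\|A\|\le T^{o(1)}$, and let $\Sigma$ be the covariance of $f$ on $S$. Evaluate each input of $S$ exactly $\lfloor T/|S|\rfloor$ times. Multiplication by a contraction cannot increase singular values, so
$$2\gamma_T\ge\log\det(\mathbf I+\theta A\Sigma A^\top),\qquad\theta=\frac{\lfloor T/|S|\rfloor}{\sigma^2\max(1,\|A\|^2)}=T^{1-o(1)}.$$
Also $\operatorname{Cov}(Y)\preceq2A\Sigma A^\top+T^{-2+o(1)}\mathbf I$. Hence $\mathbf I+\theta A\Sigma A^\top\succeq\frac\theta2\operatorname{Cov}(Y)$ for large $T$, which gives (8).

For the second claim, use an equispaced grid of $(p+1)^d$ points in the cube. By Lagrange's formula, each monomial coefficient of a polynomial of degree at most $p$ is a combination of its grid values with weights at most $C^p=T^{o(1)}$. The same is true in the basis $H_{\ell\nu}|x|^{2j}$, because these coefficients are inner products on the unit sphere of $H_{\ell\nu}$ with a homogeneous part. By Lemma 4, the terms of degree greater than $p$ cause an error of at most $C^p/\sqrt{p!}=T^{-2+o(1)}$. ∎

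*Lemma 6:* For distinct $\zeta_1,\dots,\zeta_q>0$,
$$\det\operatorname{Cov}\big(v'_{\ell\nu}(\zeta_i)\big)_{i\le q}\ \ge\ \prod_i\frac{s(s+1)}{(2\zeta_i)^{s+2}}\ \prod_{i<j}\Big(\frac{\zeta_i-\zeta_j}{\zeta_i+\zeta_j}\Big)^2.\tag{9}$$

*Proof:* The covariance is $s(s+1)$ times the entrywise product of the positive semidefinite matrices $[(\zeta_i+\zeta_j)^{-1}]$ and $[(\zeta_i+\zeta_j)^{-s-1}]$. Oppenheim's inequality [15] states that $\det(A\circ B)\ge\det A\prod_iB_{ii}$ for such matrices. Cauchy's determinant formula for the first matrix completes the proof. ∎

*Lemma 7:* Let $E\subset[\lambda_-,\lambda_+]$ be finite and nonempty, let $I=I_T(E)$, and let $q\ge0$ be an integer.

(i) There are $b_1,\dots,b_q\in E$, with repetitions allowed, such that $\sum_jG_T(\lambda,b_j)\ge qI-h$ for every $\lambda\in E$.

(ii) There are distinct $\zeta_1,\dots,\zeta_q\in E+[0,1/L]$ such that $\sum_{i\ne j}G(\zeta_i,\zeta_j)\le(1+o(1))q^2I$.

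*Proof:* (i) This is Fekete's argument. The claim is trivial if $qI\le h$, so assume $qI>h$, which forces $q\ge2$. Choose the $b_j$ to minimize $U=\sum_{i\ne j}G_T(b_i,b_j)$. Their empirical measure shows that $U+qh\ge q^2I$. Replacing any $b_i$ by $\lambda$ cannot decrease $U$. Summing these $q$ inequalities gives
$$(q-1)\sum_jG_T(\lambda,b_j)\ge U\ge q(qI-h).$$

(ii) Draw the points independently as $\lambda+\tau$, where $\lambda$ follows a minimizing measure and $\tau$ is independent and uniform on $[0,1/L]$. It suffices to prove, for all $\lambda,\lambda'\in E$, that
$$\mathbb E\,G(\lambda+\tau,\lambda'+\tau')\le(1+o(1))\,G_T(\lambda,\lambda').$$
If $|\lambda-\lambda'|\ge L^{-1/2}$, then $G_T=G\ge1/C$, and the shifts change $G$ by $O(L^{-1/2})$. Otherwise $G_T\ge h/2-C$, and it is enough to bound the left side by $G_T+C$. For $|\lambda-\lambda'|\ge2/L$, this holds because the shifts reduce the distance by at most half. For smaller distances, it follows from $\sup_{c\in\mathbb R}\mathbb E\log(1/|c+\tau|)\le h+C$. ∎

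### B. Proof of Lemma 1

*Proof:* Take any $T$ inputs, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of their covariance matrix. Suppose that all $f(z)$ lie within $\delta$ of a subspace of dimension $N$. The matrix is then a sum of two positive semidefinite matrices, one of rank at most $N$ and one of trace at most $T\delta^2$. Therefore
$$\sum_{j>N}\mu_j\le T\delta^2.\tag{10}$$

Since $\mu_1\le CT$, every term $\log(1+\mu_j/\sigma^2)$ is at most $(1+o(1))L$. For fixed $y\in(0,1)$, property (A) and (10) improve this to $(1-y+o(1))L$ when $j>(y^d+o(1))D$. Apply this on a finite grid of values of $y$, and then refine the grid. For each fixed $\theta\in(0,1]$ we obtain
$$\sum_{j\le\theta^dD}\log(1+\mu_j/\sigma^2)\le(\psi(\theta)+o(1))\,DL,\qquad\psi(\theta)=\theta^d-\frac{d\,\theta^{d+1}}{d+1}.\tag{11}$$
Here $\psi$ is strictly increasing on $[0,1]$, and $\psi(1)=1/(d+1)$. For fixed $y>1$, the terms with $j>D$ contribute at most $(y^d-1+o(1))DL+T^{1-y+o(1)}$. Letting $y\downarrow1$ proves the upper bound on $\gamma_T$.

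To bound $n_T$ from above, take $V$ from (A) with fixed $y>1$, and let $P$ be the projection onto $V$. Let $N\le\dim V$ be the dimension of the span of all $Pf(z)$. Choose $z_1,\dots,z_N$ to maximize the volume spanned by the vectors $Pf(z_i)$. Cramer's rule gives $Pf(z)=\sum_i\eta_i(z)Pf(z_i)$ with $|\eta_i(z)|\le1$. Thus, for large $T$,
$$\Big\|f(z)-\sum_i\eta_i(z)f(z_i)\Big\|\le(N+1)T^{-y/2+o(1)}\le\tfrac12T^{-1/2}.$$
A maximizer of $\sum_i\eta_i(z)F(z_i)$ is therefore $T^{-1/2}$-optimal for every $F$ in the unit ball. Letting $y\downarrow1$ gives $n_T\le(1+o(1))D$.

For the lower bound, we use the standard zero-function argument [16]. Run an optimal algorithm on $F=0$. Let $V$ be spanned by the variables $f(z)$ at its $n_T$ queries and at its output. Every unit vector $e\perp V$ defines an objective that produces the same run and vanishes at the output. Hence $\mathbb E[e f(z)]\le T^{-1/2}$ for all $z$, which means that $\operatorname{dist}(f(z),V)\le T^{-1/2}$.

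By (10), $\sum_{j>n_T+1}\mu_j\le1$ for every design. If $n_T+1\le\theta^dD$ along a subsequence, with $\theta<1$ fixed, then (11) contradicts (B). So $n_T\ge(1-o(1))D$. The lower bound on $\gamma_T$ is (B) itself. ∎

### C. Proof of Lemma 2

*Proof:* In the setting of Theorem 1, the coefficient of $H_{\ell\nu}(x)|x|^{2j}$ in $f(a,x)$ is
$$Y_{a\ell\nu j}=\beta_{\ell j}\sum_{(i,\lambda)}M_{a,(i,\lambda)}\,\xi^i_{\ell\nu j}(\lambda).\tag{12}$$
For each $(\ell,\nu,j)$, these $m$ variables span at most $\rho$ dimensions. Let $V$ be spanned by those with $\ell+2j\le p=\lceil yL/h\rceil$. Then $\dim V\le\rho\binom{p+d}d=(y^d+o(1))D$. By Lemma 4, the squared error is at most $C^p/p!=T^{-y+o(1)}$.

In the setting of Theorem 2, put $I=I_T(E)$ and
$$q_\ell=\Big\lceil\frac{(yL-\ell h)_+}{2I}\Big\rceil .$$
For each $\ell$, take $q_\ell$ points $b_j$ from Lemma 7(i). Let $V$ be spanned by the values of all the $v_{\ell\nu}$ at the points chosen for $\ell$, using successive derivatives at repeated points. By (5),
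$$\dim V\le\sum_\ell N_\ell q_\ell=(y^d+o(1))D .$$

Let $e\perp V$ be a unit vector, and put $\Phi_{\ell\nu}(\zeta)=\mathbb E[e\,v_{\ell\nu}(\zeta)]$. This function is analytic and bounded by $h^{s/2}$ on $\operatorname{Re}\zeta\ge1/h$. It vanishes at the $b_j$, counted with multiplicity. Dividing by the Blaschke factors of this half-plane gives
$$|\Phi_{\ell\nu}(\zeta)|\le h^{s/2}\prod_j\frac{|\zeta-b_j|}{|\zeta+b_j-2/h|}.\tag{13}$$

Fix $\lambda\in E$, and let $|\zeta-\lambda|=h/L$. We claim that the $j$th factor is at most $e^{-(1-o(1))G_T(\lambda,b_j)}$.

- If $|\lambda-b_j|\ge L^{-1/2}$, the factor is $(1+O(1/h))e^{-G}$, and $G=G_T\ge1/C$.
- Otherwise, the factor is at most $C(|\lambda-b_j|+h/L)\le Che^{-G_T}$, and $G_T\ge h/2-C$.

This proves the claim. By Lemma 7(i), on this circle and uniformly in $\ell$ and $\nu$,
$$|\Phi_{\ell\nu}(\zeta)|\le T^{o(1)}h^{\ell/2}e^{-(yL-\ell h)_+/2}.$$

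Now take the inner product of (6) with $e$. Apply Cauchy's estimate on the same circle, together with $2^j(s)_j\ge j!$. The sum over $j$ then costs a factor of at most
$$\sum_j\frac{(R^2L/h)^j}{j!}=e^{R^2L/h}=T^{o(1)}.$$
Moreover, $\sum_\nu|H_{\ell\nu}(x)|\le N_\ell R^\ell$ and $\alpha_\ell^2\le1/\ell!\le e^{L/h}(h/L)^\ell$. Therefore
$$|\mathbb E[e\,u(\lambda,x)]|\le T^{o(1)}\sum_{\ell\ge0}\Big(\frac{Ch^2}{L}\Big)^{\ell/2}e^{-(yL-\ell h)_+/2}.$$
Since $L=e^h$, each term with $\ell\le yL/h$ is at most $(Ch^2)^{\ell/2}T^{-y/2}\le T^{-y/2+o(1)}$. The remaining terms form a geometric series obeying the same bound. As $e$ was arbitrary and the amplitudes are bounded, (A) follows. ∎

### D. Proof of Lemma 3

*Proof:* We construct accessible families and apply (8). Different pairs $(\ell,\nu)$ are independent, so their log determinants add. Only degrees $\ell\le L/h$ are used.

*Setting of Theorem 2.* Put $I=I_T(E)$ and $q_\ell=\lfloor(L-\ell h)/(2I)\rfloor$. For each $\ell$, choose $q_\ell$ points $\zeta_i$ from Lemma 7(ii). Let $Y$ consist of all the variables $\alpha_\ell v'_{\ell\nu}(\zeta_i)$. By (5), there are $O(D)$ of them.

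To check accessibility, write $\zeta_i=\lambda+\tau$ with $\lambda\in E$ and $0\le\tau\le1/L$. Then
$$\alpha_\ell v'_{\ell\nu}(\lambda+\tau)=\sum_{j\ge1}\big[j\tau^{j-1}2^j(s)_j\big]\,\beta_{\ell j}\xi_{\ell\nu j}(\lambda).\tag{14}$$
By (7), the terms with $j>\lceil L/h\rceil$ have total norm at most $T^{-1+o(1)}$. For the other terms, the bracket is at most
$$jL\big(2(s+j)/L\big)^j\le L^2$$
when $T$ is large. Up to the factor $c_{1a}$, which is bounded away from zero, the variables $\beta_{\ell j}\xi_{\ell\nu j}(\lambda)$ are coefficients of an arm. Their degrees are at most $4\lceil L/h\rceil$, and only $O(D)$ arms occur. So $Y$ is accessible by Lemma 5.

We have $\log\alpha_\ell^2\ge-\ell h-C\ell$. Thus Lemmas 6 and 7(ii) bound the log determinant of each $(\ell,\nu)$ block from below by
$$-q_\ell\,(\ell h+o(L))-(1+o(1))\,q_\ell^2I .$$
Substituting in (8), and using $q_\ell I\le L$, we find
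$$2\gamma_T\ge\sum_{\ell\le L/h}N_\ell\big[q_\ell(L-\ell h)-q_\ell^2I\big]-o(DL).$$
Each bracket is at least $(L-\ell h)^2/(4I)-I$. By (5),
$$2\gamma_T\ge\frac{(1-o(1))\,L^{d+1}}{(d+1)!\,h^{d-1}I}=(1-o(1))\frac{DL}{d+1}.\tag{15}$$

*Setting of Theorem 1.* Choose $\rho$ linearly independent rows of $M$, and call the resulting matrix $M_0$. Put $q_\ell=\lfloor(L-\ell h)/(2h)\rfloor$. Let $Y$ consist of the variables (12) for these $\rho$ arms and $1\le j\le q_\ell$. This family has size $O(D)$ and is accessible by Lemma 5.

Fix $(\ell,\nu)$. Let $\Xi$ be the covariance matrix of the variables $\xi^i_{\ell\nu j}(\lambda)$, where $(i,\lambda)$ runs over the columns of $M$ and $1\le j\le q_\ell$. We claim that
$$\log\det\Xi\ge-C(L/h)^2,\qquad\log\|\Xi\|\le CL/h.\tag{16}$$
The second bound follows from (7).

For the first, note that $\Xi$ is block diagonal over the sources. For each source, apply (9) with $q_\ell$ nodes near each of its widths. Pass to Newton divided differences within each cluster. This divides the determinant by the squared differences of the nodes within clusters, and so cancels those factors in (9). As the clusters shrink, the divided differences converge in mean square to $j\,\xi^i_{\ell\nu j}(\lambda)$, $1\le j\le q_\ell$.

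What remains in (9) is a product of $O(q_\ell^2)$ factors bounded below by a positive constant and $O(q_\ell)$ factors bounded below by $e^{-C(\ell+1)}$. Removing the multipliers $j$ changes the log determinant by $O(\log q_\ell!)$. This proves (16).

By eigenvalue interlacing and (16), every compression of $\Xi$ to a subspace has log determinant at least $-C(L/h)^2$. Write $M_0$ as a fixed invertible matrix times a matrix with orthonormal rows. It follows that the same bound holds for $(M_0\otimes\mathbf I)\,\Xi\,(M_0\otimes\mathbf I)^\top$.

Finally, (7) gives $\log\beta_{\ell j}^2\ge-(\ell+2j)h-CL/h$ for the indices in use. Hence (8) yields
$$\begin{aligned}2\gamma_T&\ge\sum_{\ell\le L/h}N_\ell\Big[\rho\sum_{j=1}^{q_\ell}\big(L-(\ell+2j)h\big)-C(L/h)^2\Big]-o(DL)\\&=\rho\sum_{\ell\le L/h}N_\ell\,\frac{(L-\ell h)^2}{4h}-o(DL).\end{aligned}$$
By (5), this is (15) with $I=h/\rho$. ∎

### E. Proof of Corollary 1

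*Proof:* The energy $I_T([\lambda_-,\lambda_+])$ is nondecreasing in $T$ and at most $I_*$. Take a weak limit point of minimizing measures. At each fixed truncation level, its energy is at most $\lim_T I_T([\lambda_-,\lambda_+])$. Monotone convergence then shows that this limit equals $I_*$. Thus $I_T(E)\ge I_*-o(1)$ uniformly in $E$.

Apply Lemma 2 to each source separately, with its own set of widths and unit amplitudes. The sum of the $Q$ subspaces satisfies (A) for $f$ with $\rho=Qh/I_*$. Lemma 1 gives both upper bounds.

For sharpness, take $Q$ groups of arms with unit amplitudes, each group driven only by its own source. In each group, let the widths form an $L^{-2}$-net $E$ of $[\lambda_-,\lambda_+]$. Since $G_T$ is $CL$-Lipschitz, $I_T(E)\to I_*$. Give each group $\lfloor T/Q\rfloor$ evaluations. The groups are independent, so their information gains add, and Theorem 2 yields (B) with $\rho=Qh/I_*$. Lemma 1 now gives (3). ∎
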